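# Optimal Linear Codes for AWGN Channels with Active Noisy Feedback: Hidden Convexity, Global Approximation, and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Elias–Butman problem of sending one Gaussian symbol with a causal linear code over $T$ uses of an additive white Gaussian noise (AWGN) channel, when the receiver codes over an AWGN feedback link. The two links have normalized total energy budgets $E$ and $G$. For general $T$, earlier work provides stationary points and first-order asymptotics. We prove three results about the global optimum. First, once the signal-to-noise ratio (SNR) gained in each channel use is fixed, the joint design of both terminals is a semidefinite program (SDP). As $T$ grows with $E$ and $G$ fixed, equal gains become optimal. With unrestricted blocklength, the energy region is therefore convex, and SDPs of size polynomial in $E+G$ and $1/\varepsilon$ find the optimum to within $\varepsilon$. Second, for every finite $T$, a dynamic program finds a code within $\varepsilon$ of the least mean-squared error using quasi-polynomially many real arithmetic operations. This code needs only polylogarithmic memory. Third, for $T\ge2$ and positive budgets, every exactly optimal code uses every round, and its receiver must store $\min\{t,T-t+1\}$ real numbers after the $t$-th use. No recursion of bounded order is therefore optimal at all blocklengths.

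**Index Terms.** Gaussian channels, active noisy feedback, linear codes, semidefinite programming.

## I. Introduction

With noiseless feedback, the best linear code for an AWGN channel is a scalar recursion in which the transmitter repeatedly sends the receiver's estimation error [2], [4]. With noisy feedback, the transmitter no longer knows that error. Each terminal must estimate what the other knows. If the feedback is *active*, the receiver must also decide what to send back. Elias [2] and Butman [3] formulated the resulting joint design problem in the 1960s, and showed that the received SNR is at most the sum of the two link SNRs.

Nam, Jang, Tripathi, and Love [1] recently gave a gradient method that converges, under smoothness and feasibility assumptions, to Karush–Kuhn–Tucker (KKT) points of this problem. At fixed per-symbol powers, its SNR is within an additive constant of the Elias–Butman bound. They also show that the bound is never attained. Since the problem is nonconvex in the usual variables, these results do not locate the optimum at a given blocklength.

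> *At a given blocklength and given energies, how can the globally optimal linear code with active noisy feedback be found, and what structure must it have?*

**Related Work.** Elias [2] solved the case of two forward uses. For *passive* (uncoded) feedback, Chance and Love [5] proposed a geometric-Toeplitz code, and [1] identifies the optimal code of the passive class as having that form. Mishra, Vasal, and Kim [6] optimize over passive codes with a scalar state, and point to the infinite regress of beliefs as the obstacle to a general dynamic program. Gattami [7] gives finite-memory designs for a related tracking problem with a prescribed feedback signal. The asymptotic result of [1] uses a one-time feedback construction that it credits to Tung et al. Nonlinear codes such as Modulo-SK [8] are outside our scope.

Convex formulations are known for noiseless-feedback capacity [9], for rate bounds with passive noisy feedback [10], and for time-invariant control over an SNR-constrained channel [11]. Using increments of an information matrix as SDP variables is familiar from sequential rate-distortion theory [12]. Our time-reversal theorem is related to reciprocity in amplify-and-forward networks [13]. We also use two standard tools: rational approximation of Cauchy kernels [14] and state trimming in dynamic programs [15].

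| Work | Feedback | Guarantee among linear codes |
|---|---|---|
| Elias [2] | Active | Optimal for $T=2$ |
| Mishra et al. [6] | Passive | Optimal among scalar-state codes |
| Nam et al. [1] | Passive | Optimal for every $T$ |
| Nam et al. [1] | Active | KKT point; first-order optimal as $T\to\infty$ |
| This paper | Active | Within any $\varepsilon$ of optimal for every $T$ |

**Contributions.** All results concern causal linear codes for one Gaussian symbol under total energy constraints.

1. We reduce the design at any fixed SNR profile to an SDP (Theorem 1). For unrestricted blocklength at fixed energies, the profile can be chosen in advance, which removes the remaining nonconvexity (Theorem 3).
2. We show that one probability measure on $[0,\infty)$ is an exact state for the design problem (Theorem 2). This gives a global approximation algorithm for every finite $T$ (Theorem 4). Its running time is quasi-polynomial, and we do not obtain a polynomial bound.
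3. We determine the form of the signals in every exactly optimal code and the exact memory of its receiver (Theorem 5). For positive budgets, each additional round strictly helps.

**Organization.** Section II states the problem. Section III gives the two reformulations, and Section IV derives global designs from them. Section V describes the exact optimizers, Section VI gives an example, and Section VII concludes. Full proofs are in the appendices.

**Notations.** We write $y^t=(y_1,\dots,y_t)$. The leading $t\times t$ block of a matrix $M$ is $M_{[t]}$, and $I_t$ is the projector onto the first $t$ coordinates. The symbol $|\cdot|$ denotes the Euclidean, Frobenius, or $L^2$ norm, and $\|\cdot\|$ denotes the operator norm. A vector $u$ is *cyclic* for a symmetric operator if no eigenvector is orthogonal to $u$. Equivalently, the spectral measure of $u$ has as many atoms as the space has dimensions.

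## II. System Model

The message is $\theta\sim\mathcal N(0,1)$. For $t=1,\dots,T$, the links are
$$y_t=x_t+n_t,\qquad \tilde y_t=v_t+z_t,$$
where the noises are independent standard Gaussians, independent of $\theta$. The input $x_t$ is linear in $(\theta,\tilde y^{t-1})$, and $v_t$ is linear in $y^t$. The last feedback symbol cannot be used, so we set $v_T=0$. A code thus has $2T-1$ *slots*, alternating in direction.

As in [1], we can write $v=Ay$ and $x=g\theta+F(An+z)$, with $A$ lower triangular and $F$ strictly lower triangular. Then
$$y=g\theta+w,\qquad \Sigma_w=\operatorname{Cov}(w)=(I+FA)(I+FA)^{\mathsf T}+FF^{\mathsf T}\succ0 .$$
The received SNR is $g^{\mathsf T}\Sigma_w^{-1}g$, and the minimum mean-squared error (MMSE) is $1/(1+\mathrm{SNR})$. The design problem is
$$S_T(E,G)=\max_{g,F,A}\ g^{\mathsf T}\Sigma_w^{-1}g\quad\text{s.t.}\quad \sum_t\mathbb E x_t^2\le E,\quad \sum_t\mathbb E v_t^2\le G. \tag{P1}$$
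This is problem (P1) of [1] with $E=TP_{\rm fw}/\sigma_n^2$ and $G=TP_{\rm fb}/\sigma_z^2$.

Put $B=E+G$ and $m_T=1/(1+S_T)$. Let $S_\infty$ and $m_\infty$ be the limits as $T\to\infty$ with $E$ and $G$ fixed. The *profile* of a code is the vector $a\ge0$ such that the SNR obtained from $y^t$ is $a_1^2+\dots+a_t^2$ for each $t$.

## III. Convex and Spectral Characterizations

### A. An SDP at Every Fixed Profile

For $a\in\mathbb R^T$, consider the following feasibility problem. Its variables are positive semidefinite $T\times T$ matrices $U_1,\dots,U_T$ and $W_1,\dots,W_{T-1}$, where $U_t$ and $W_t$ vanish outside the leading $t\times t$ block:
$$
\begin{aligned}
&\sum_{j\le t}U_j+\sum_{j<t}W_j\succeq I_t,\qquad t=1,\dots,T,\\
&\sum_j\operatorname{tr}\big[(I+aa^{\mathsf T})U_j\big]\le E+T,\qquad
\sum_j\operatorname{tr}\big[(I+aa^{\mathsf T})W_j\big]\le G .
\end{aligned}\tag{P2}
$$

> **Theorem 1 (Hidden convexity).** If a code with budgets $(E,G)$ has profile $a$, then (P2) is feasible. Conversely, every solution of (P2) explicitly yields a code with budgets $(E,G)$ and SNR at least $|a|^2$. Hence
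> $$S_T(E,G)=\max\{|a|^2:\ \text{(P2) is feasible}\},$$
> and the maximum is attained.

*Proof.* We use coordinates that causally whiten the effective noise $w$. The $t$-th matrix inequality then says that observing the feedback cannot increase the transmitter's uncertainty about $y^t$. These inequalities also suffice to construct the transmitter one symbol at a time. Appendix A gives both directions. ∎

The last matrix inequality is the inverse-covariance bound of [1], and it alone gives the Elias–Butman bound $|a|^2\le E+G$. Theorem 1 shows that imposing this bound on every prefix describes the design problem completely.

### B. The Spectral State and Time Reversal

Regard centered jointly Gaussian variables as vectors in $L^2$. A *state* $\omega=(\theta,\mathcal A,\mathcal B)$ consists of the message and two finite-dimensional spaces with $\theta\in\mathcal A$ and $\mathcal A\cap\mathcal B=\{0\}$. These are the variables held by the transmitter and by the receiver. The initial state is $(\theta,\mathbb R\theta,\{0\})$. A forward transmission $x\in\mathcal A$ adjoins $x+n$ to $\mathcal B$, and a feedback transmission $v\in\mathcal B$ adjoins $v+z$ to $\mathcal A$.

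Let $P$ and $Q$ be the orthogonal projections onto $\mathcal A$ and $\mathcal B$. The receiver's estimate is $\hat\theta=Q\theta$, and its MMSE is $m=|\theta-\hat\theta|^2$. Define positive semidefinite operators $J_A$ on $\mathcal A$ and $J_B$ on $\mathcal B$ by
$$(I+J_A)^{-1}=I-PQ|_{\mathcal A},\qquad (I+J_B)^{-1}=I-QP|_{\mathcal B}. \tag{1}$$
Let $p$ be the spectral measure of $\theta$ under $J_A$. For two states $\omega$ and $\omega'$, define
$$M_\omega(\kappa)=\int\frac{p(ds)}{1+\kappa+s},\qquad
[\omega,\omega']=\iint\frac{p(ds)\,p'(ds')}{1+s+s'}. \tag{2}$$
We call $[\omega,\omega']$ the *pairing*. Note that $M_\omega(0)=m$.

A *schedule* $\sigma$ is a finite list of slots, each with a direction and an energy budget. Let $V(\omega,\sigma)$ be the least MMSE attainable from $\omega$ under $\sigma$.

> **Theorem 2 (Time reversal).** For every state $\omega$ and schedule $\sigma$,
> $$V(\omega,\sigma)=\min_{\omega'}\,[\omega,\omega'],$$
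> where $\omega'$ ranges over the states reachable from the initial state under $\sigma$ read in reverse order. In particular, if the budgets in $\sigma$ sum to at most $B$, then any two states satisfy
> $$|V(\omega_1,\sigma)-V(\omega_2,\sigma)|\le\max_{0\le\kappa\le B}|M_{\omega_1}(\kappa)-M_{\omega_2}(\kappa)|. \tag{3}$$

*Proof.* A minimax argument shows that a slot is equally useful on either side of the pairing. The Perron–Frobenius theorem shows that one scalar transmission attains the optimum on each side. We then move the slots across one at a time. The full argument is in Appendix B. ∎

Thus the whole hierarchy of estimates of estimates affects future performance only through $p$.

## IV. Global Approximation of the Optimal Code

### A. Unrestricted Blocklength

Let $S^{\rm u}_N(E,G)$ be the largest $S$ for which (P2) is feasible at blocklength $N$ with the uniform profile $a=\sqrt{S/N}\,(1,\dots,1)$. Feasibility is monotone in $S$, so this value can be found by bisection over SDPs.

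> **Theorem 3 (The uniform profile is asymptotically optimal).** For all $E,G\ge0$ and $N\ge1$,
> $$0\le m_N-m_\infty\le\frac{5B^2}{N},\qquad
> 0\le\frac1{1+S_N^{\rm u}}-m_\infty\le\frac{28B(1+B)}{N^{1/5}}. \tag{4}$$
> Consequently, SDPs of size polynomial in $B$ and $1/\varepsilon$ produce a code with MMSE at most $m_\infty+\varepsilon$. For every $S$, the region $\{(E,G):S_\infty(E,G)\ge S\}$ is convex.

*Proof.* By Theorem 2, any exchange of transmissions with total energy $\Delta$ can be replaced by one round at a loss of $O(\Delta^2)$. We round the profile of the resulting short code and subdivide its slots until the profile is uniform. Appendix C gives the estimates. ∎

We have not optimized the exponent $1/5$. The bounds (4) are uninformative when the budgets grow linearly in the blocklength, as they do in [1]. The next result covers that regime as well.

### B. Every Finite Blocklength

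> **Lemma 1 (Compression).** Let $0<\delta<1$ and
> $$d=\lceil\log_9(1/\delta)\rceil\,\big(1+\lceil\log_2(1+B)\rceil\big).$$
> For every state with $\|J_B\|\le B$, there are explicit subspaces $\mathcal A_0\subseteq\mathcal A$ and $\mathcal B_0\subseteq\mathcal B$, with $\theta\in\mathcal A_0$ and dimensions at most $d+1$ and $d$, such that $\omega_0=(\theta,\mathcal A_0,\mathcal B_0)$ satisfies
> $$M_\omega(\kappa)\le M_{\omega_0}(\kappa)\le M_\omega(\kappa)+\delta\qquad(\kappa\ge0).$$

**Algorithm 1: Dynamic programming over compressed states**

*Input:* $T,E,G,\varepsilon$. Set $\delta=\varepsilon/(10T)$, take $d$ from Lemma 1, and put $\zeta=\delta/\big(2\sqrt{(d+1)(1+B)}\big)$.

1. Start with a list whose only entry is the initial state with remaining budgets $(E,G)$.
2. For each of the $2T-1$ slots, replace the list as follows.
   - *Extend.* For each entry, try each charge $c\in\{0,\delta,2\delta,\dots\}$ within the remaining budget of that link. Try each transmission of energy at most $c$ whose orthonormal coordinates lie in $\zeta\mathbb Z$. Deduct $c$.
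   - *Compress.* Apply Lemma 1 to each resulting state.
   - *Prune.* Among entries with equal remaining budgets, keep a maximal subset whose vectors $(M_\omega(\kappa))_{\kappa\in\delta\mathbb Z\cap[0,B]}$ are pairwise more than $\delta$ apart in maximum norm.
3. Return the code leading to the entry with the least MMSE.

> **Theorem 4 (Global approximation at every blocklength).** For all $T\ge1$, $E,G\ge0$, and $0<\varepsilon\le1/2$, Algorithm 1 returns a code that is feasible for (P1) and has MMSE at most $m_T+\varepsilon$. It uses
> $$\exp\Big(O\Big(\log(2+B)\,\log^2\frac{T(2+B)}{\varepsilon}\Big)\Big)$$
> exact real operations (arithmetic, comparisons, and square roots). Each terminal of the returned code stores $O(\log(2+B)\log(T/\varepsilon))$ real state variables. The implied constants are absolute.

*Proof.* By (3), an error in the state is never amplified by later slots. The errors from rounding, compression, and pruning therefore add. Only quasi-polynomially many compressed states can be pairwise separated. Appendix D proves the lemma and the theorem. ∎

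Replacing $\varepsilon$ by $\varepsilon/(1+B)^2$ gives SNR at least $S_T-\varepsilon$. At fixed per-symbol powers, the cost of this additive SNR accuracy is $\exp(O(\log^3(T/\varepsilon)))$.

## V. Structure and Memory of Optimal Codes

The *receiver memory* after the $t$-th forward use is the least dimension of a subspace $\mathcal B_0\subseteq\operatorname{span}(y^t)$ such that $v_t,\dots,v_{T-1}$ and the final estimate lie in $\mathcal B_0+\operatorname{span}(y_{t+1},\dots,y_T)$. For every linear code it is at most $\min\{t,T-t+1\}$.

The *transmitter memory* after the $t$-th feedback use is defined in the same way. It is the least dimension of a subspace $\mathcal A_0\subseteq\operatorname{span}(\theta,\tilde y^t)$ that contains $\theta$ and, together with later feedback outputs, spans all later inputs.

> **Theorem 5 (Exact optimizers).** Let $E,G>0$ and $T\ge2$. Then $S_T>S_{T-1}$, and every optimal code for (P1) has the following properties.
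>
> (i) All $2T-1$ slots carry positive energy.
>
> (ii) Each transmission has the form
> $$x_t=\pm\sum_jc_j(\kappa_jI+J_A)^{-1}\theta\qquad\text{or}\qquad v_t=\pm\sum_jc_j(\kappa_jI+J_B)^{-1}\hat\theta,$$
> evaluated in the state just before that slot. The sums are finite, and $c_j>0$ and $\kappa_j\ge1$ depend on the slot.
>
> (iii) The receiver memory after forward use $t$ is exactly $\min\{t,T-t+1\}$. The transmitter memory after feedback use $t$ is at least $\min\{t,T-t\}$.

*Proof.* Splitting the first feedback transmission and inserting a weak forward transmission between its two parts strictly lowers the MMSE. This gives (i). Part (ii) describes the Perron vector in the proof of Theorem 2. Such transmissions add one atom to $p$ in each round, and the memory is bounded below by the rank of a Cauchy matrix on the past and future atoms. The details are in Appendix E. ∎

Part (ii) relates the optimum to two classical codes. The term with $\kappa=1$ is $P(\theta-\hat\theta)$, the transmitter's estimate of the Schalkwijk–Kailath error signal. As $\kappa\to\infty$, the direction tends to $\theta$, which is repetition.

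Part (i) shows that one-time feedback is strictly suboptimal for every $T\ge3$. A passive code has receiver memory at most two, so by (iii) the bounded-order structure of the passive solution does not extend to active feedback.

## VI. A Worked Example

For $T=2$, let the slot energies be $e_1,f,e_2$. Identity (9) in Appendix B gives the least MMSE as
$$\frac1{(1+e_1)(1+e_2)}\Big(1+\frac{e_1e_2}{1+e_1+e_2+f}\Big), \tag{5}$$
which is Elias's solution. With $E=2$ and $G=1$, the optimum is $e_1=e_2=f=1$, and $m_2=5/16$. Removing a small energy $\epsilon$ from either forward slot costs $\frac7{64}\epsilon\approx0.1094\,\epsilon$ to first order.

Now cut the feedback transmission in half. The past and the reversed future both have spectral measure $\frac56\delta_{3/2}+\frac16\delta_0$. By (10), a forward transmission of energy $\epsilon$ at the cut gains, to first order,
$$\left\|\begin{pmatrix}5/24&\sqrt5/15\\ \sqrt5/15&1/6\end{pmatrix}\right\|^2\epsilon\approx0.1143\,\epsilon .$$
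A third round therefore helps at the same total energies.

## VII. Conclusion

For linear codes with active noisy feedback, the only nonconvex choice is the SNR profile. At fixed energies, a uniform profile is optimal in the limit of long blocks. At any finite blocklength, the global optimum can be approximated in quasi-polynomial time by codes with polylogarithmic memory, although exact optimality requires memory linear in $T$. We have not determined whether the finite-blocklength problem admits a polynomial-time approximation algorithm, or whether its optimizer is unique up to signs.

## Appendix A. Proof of Theorem 1

**a) The transmitter's uncertainty.** Put $N_t=(I+A_{[t]}^{\mathsf T}A_{[t]})^{-1}$. Given $(\theta,\tilde y^{t-1})$, the inputs $x^t$ are fixed, and the density of $y^t$ is proportional to
$$\exp\big(-\tfrac12|y^t-x^t|^2-\tfrac12|\tilde y^{t-1}-A_{[t-1]}y^{t-1}|^2\big).$$
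Therefore
$$\operatorname{Cov}(y^t\mid\theta,\tilde y^{t-1})=N_{t-1}\oplus1. \tag{6}$$
This remains true if the transmitter uses private randomness and we also condition on it.

**b) Change of variables.** Let $L$ be invertible and lower triangular, and let $K$ be lower triangular with zero last row. Denote their rows by $\ell_t^{\mathsf T}$ and $k_t^{\mathsf T}$, and set
$$\Sigma=LL^{\mathsf T},\quad A=KL^{-1},\quad g=La,\quad U_t=\ell_t\ell_t^{\mathsf T},\quad W_t=k_tk_t^{\mathsf T}.$$
The leading block of $\sum_{j\le t}U_j+\sum_{j<t}W_j$ is $L_{[t]}^{\mathsf T}(N_{t-1}^{-1}\oplus1)L_{[t]}$. The $t$-th matrix inequality of (P2) is thus equivalent to
$$\Sigma_{[t]}\succeq N_{t-1}\oplus1. \tag{7}$$

If $y=g\theta+w$, with $w$ independent of $\theta$ and of covariance $\Sigma$, then $\operatorname{Cov}(y)=L(I+aa^{\mathsf T})L^{\mathsf T}$. Since $\mathbb Ey_t^2=\mathbb Ex_t^2+1$ and $v=Ay$, the two energy constraints are exactly the trace constraints of (P2).

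**c) From a code to (P2).** Take a triangular factor $L$ of $\Sigma_w$, with column signs chosen so that $a=L^{-1}g\ge0$, and put $K=AL$. By triangularity, $a$ is the profile. Since $\Sigma_{[t]}=\operatorname{Cov}(y^t\mid\theta)$, inequality (7) follows from (6).

**d) From (P2) to a code.** For $t=T,\dots,1$, one Cholesky step writes $U_t=\ell_t\ell_t^{\mathsf T}+R$, where $R\succeq0$ is supported on the first $t-1$ coordinates. Move $R$ into $U_{t-1}$. Treat the matrices $W_t$ in the same way. The totals are unchanged and the partial sums can only increase, so the solution remains feasible.

The $(t,t)$ entry of the $t$-th inequality now gives $L_{tt}^2\ge1$. Hence $L$ is invertible, and part b) defines $g,A,\Sigma$ satisfying (7).

We first build a transmitter that uses independent private Gaussian variables $\nu_t$. Suppose that $w^{t-1}=y^{t-1}-g^{t-1}\theta$ has covariance $\Sigma_{[t-1]}$ and is a linear function of $(n,z,\nu)$ alone. The transmitter knows $\nu^{t-1}$ and $(\tilde y-Ag\theta)^{t-1}$. From these it forms the conditional mean $\hat w$ of $w^{t-1}$. By (6), $\hat w$ has covariance $C=\Sigma_{[t-1]}-N_{t-1}$. By (7),
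$$\Sigma_{[t]}-(N_{t-1}\oplus1)=\begin{pmatrix}C&b\\ b^{\mathsf T}&c\end{pmatrix}\succeq0 .$$
Thus $b$ is in the range of $C$, and $c\ge b^{\mathsf T}C^+b$, where $C^+$ is the pseudoinverse. Send
$$x_t=g_t\theta+b^{\mathsf T}C^+\hat w+\nu_t,\qquad \operatorname{Var}(\nu_t)=c-b^{\mathsf T}C^+b.$$
Then $w_t$ has variance $c+1$ and covariance $b$ with $w^{t-1}$. This completes the induction, so $\operatorname{Cov}(w)=\Sigma$.

Finally, set every $\nu_t$ to zero in the encoder equations. Each signal is linear in the independent variables $(\theta,n,z,\nu)$. The energies and the noise covariance can therefore only decrease, while $g$ is unchanged. The resulting code is feasible for (P1) and has SNR at least $g^{\mathsf T}\Sigma^{-1}g=|a|^2$.

**e) Attainment.** Adding the trace constraints and using the last matrix inequality gives $|a|^2\le B$. The feasible set of $(a,U,W)$ is thus compact. ∎

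## Appendix B. Proof of Theorem 2

**a) Basic identities.** In an orthonormal basis of $\mathcal A$, the matrix $(I+J_A)^{-1}$ is the covariance of that basis given $\mathcal B$. By Bayes' rule, a forward transmission $x$ replaces $J_A$ by $J_A+xx^{\mathsf T}$. Likewise, a feedback transmission $v$ replaces $J_B$ by $J_B+vv^{\mathsf T}$, and leaves $\hat\theta$ and $m$ unchanged.

By (1), $J_A$ and $J_B$ have the same nonzero eigenvalues. Their common trace increases by the energy of each transmission. Also, $Q\varphi(J_A)=\varphi(J_B)Q$ on $\mathcal A$ for every function $\varphi$. The spectral measure of $\hat\theta$ under $J_B$ is therefore $\frac{s}{1+s}p(ds)$.

For two states, identify tensors with matrices and define
$$X_A=(I+J_A\otimes I+I\otimes J_A')^{-1}(\theta\otimes\theta'),$$
$$X_B=(I+J_B\otimes I+I\otimes J_B')^{-1}(\hat\theta\otimes\hat\theta').$$
Put $\eta=\theta-\hat\theta$. Then
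$$X_B=(Q\otimes Q')X_A,\qquad X_A=(P\otimes P')(\eta\otimes\eta'+X_B). \tag{8}$$
The first identity follows from the intertwining relation above. For the second, use $P\eta=(I+J_A)^{-1}\theta$, $PQ|_{\mathcal A}=J_A(I+J_A)^{-1}$, and
$$\frac1{1+s+s'}=\frac1{(1+s)(1+s')}\Big(1+\frac{ss'}{1+s+s'}\Big).$$
Taking the inner product with $\theta\otimes\theta'$ gives
$$[\omega,\omega']=\theta^{\mathsf T}X_A\theta'=mm'+\hat\theta^{\mathsf T}X_B\hat\theta'. \tag{9}$$

Suppose that $J_A$ changes by a symmetric $H$ and remains positive semidefinite. All the resolvents involved have norm at most one. By the resolvent identity, $X_A$ and the pairing each change by at most $\|H\|$, and the change in the pairing equals
$$-\operatorname{tr}(X_A^{\mathsf T}HX_A)+\rho,\qquad 0\le\rho\le\|H\|^2. \tag{10}$$
The same holds with $J_B$ and $X_B$ when $\hat\theta$ is fixed.

**b) Moving one slot.**

> **Lemma 2 (Exchange).** Fix vectors $u,u'$. For $J,J'\succeq0$, let $\Phi(J,J')=u^{\mathsf T}Xu'$, where $X+JX+XJ'=uu'^{\mathsf T}$. For every $e\ge0$,
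> $$\min_{H\succeq0,\ \operatorname{tr}H\le e}\Phi(J+H,J')=\min_{H'\succeq0,\ \operatorname{tr}H'\le e}\Phi(J,J'+H'),$$
> and both minima are attained at rank at most one. If $e>0$ and $u,u'\ne0$, the minimizer is unique and equals $H=hh^{\mathsf T}$, where $|h|^2=e$ and
> $$h=\sum_jc_j(\kappa_jI+J)^{-1}u,\qquad c_j>0,\quad\kappa_j\ge1. \tag{11}$$
> If in addition $u$ is cyclic for $J$, then it is cyclic for $J+H$, and $J+H\succ0$.

*Proof.* The cases $e=0$, $u=0$, and $u'=0$ are trivial. Otherwise, start from
$$\Phi(J,J')=\max_X\big\{2u^{\mathsf T}Xu'-|X|^2-\operatorname{tr}(X^{\mathsf T}JX)-\operatorname{tr}(XJ'X^{\mathsf T})\big\}. \tag{12}$$
With $J+H$ in place of $J$, the objective is strictly concave in $X$ and affine in $H$, which ranges over a compact convex set. By the minimax theorem, the first minimum equals the maximum in (12) with the additional term $-e\|X\|^2$. The same is true of the second minimum, so they are equal.

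Let $X$ be the unique maximizer of this penalized problem. It forms a saddle point with any minimizer $H$, and also with any minimizer $H'$. Hence $H$ maximizes $\operatorname{tr}(HXX^{\mathsf T})$, and
$$X+(J+H)X+XJ'=uu'^{\mathsf T}=X+JX+X(J'+H'). \tag{13}$$
Let $u_i$ be the nonzero projections of $u$ onto the eigenspaces of $J$, with eigenvalues $s_i$. Define $u_j'$ and $s_j'$ in the same way from $u'$ and $J'+H'$. The second equation in (13) gives
$$X=\sum_{i,j}\frac{u_iu_j'^{\mathsf T}}{1+s_i+s_j'}. \tag{14}$$
In the orthonormal systems $u_i/|u_i|$ and $u_j'/|u_j'|$, all entries of $X$ are positive. By Perron–Frobenius, its top singular value is simple and its top singular vectors can be taken positive. Thus $H=hh^{\mathsf T}$, where $h$ is the top left singular vector scaled to $|h|^2=e$. Applying (14) to the top right singular vector gives (11). By symmetry, $H'$ also has rank one.

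Now suppose that $u$ is cyclic for $J$. If $(J+H)v=sv$ with $v\neq0$ and $v\perp u$, the first equation in (13) gives $v^{\mathsf T}X((1+s)I+J')=0$. So $v^{\mathsf T}X=0$, and hence $v\perp h$. Then $Jv=sv$, contradicting cyclicity.

Finally, a nonzero null vector $v$ of $J+H$ would satisfy $Jv=0$ and $0=h^{\mathsf T}v=(\sum_jc_j/\kappa_j)\,u^{\mathsf T}v$. This again contradicts cyclicity. ∎

**c) Moving all slots.** Let $\sigma$ have $k$ slots. Apply its first $i$ slots to $\omega$, and apply the others in reverse order to an initial state. Let $V_i$ be the least pairing of the two resulting states. This minimum exists because the transmissions range over compact balls in Gram–Schmidt coordinates, on which all covariances depend continuously.

Slot $i$ is the last slot on whichever side it is placed. Fix all other transmissions. Lemma 2, applied to the form of (9) that matches the direction of slot $i$, gives $V_i=V_{i-1}$.

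The initial state has $p'=\delta_0$, so $V_k=V(\omega,\sigma)$. The value $V_0$ is the minimum in the theorem. Finally, $[\omega,\omega']=\int M_\omega\,dp'$, and $p'$ is supported in $[0,B]$ by the trace identity. This proves (3). ∎

**d) Consequences.** We will use two further properties of $V$.

- **(V1)** Lowering the budget of one slot by $\delta$ raises $V$ by at most $\delta$. To see this, cut the schedule just after that slot, scale down its transmission, and use the bound preceding (10).
- **(V2)** The value $V$ is unchanged if we delete a slot of zero budget, split a slot in two, or merge adjacent slots of the same direction. Indeed, such slots affect the pairing only through the sum of their updates, and Lemma 2 shows that a rank-one update is optimal. A feedback slot at the end is useless. By (9), so is one applied to the initial state.

## Appendix C. Proof of Theorem 3

**a) Marginal values change slowly.** Fix $\omega'$, and put $\alpha=\|X_A\|^2$ and $\beta=\|X_B\|^2$. By (10), a forward transmission of energy $e$ lowers the pairing by at most $e\alpha$, and the best one lowers it by at least $e\alpha-e^2$. The same holds for feedback with $\beta$.

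We claim that any transmission of energy $e$ changes each of $\alpha$ and $\beta$ by at most $3e$. Consider a forward transmission $x$. It changes $X_A$ by at most $e$, and $|X_A|\le1$. So $\alpha$ changes by at most $2e$. For any variable $\xi$ independent of the new noise, $|Q\xi|^2$ increases by
$$\frac{\langle\xi,x-Qx\rangle^2}{1+|x-Qx|^2}\le e|\xi|^2 .$$
By the first identity in (8), $\beta$ therefore changes by at most $2e+e$. For a feedback transmission, argue in the same way with $X_B$ and $P$, using the second identity in (8) and the bound
$$|\eta\otimes\eta'+X_B|^2\le mm'+(1-m)(1-m')\le1 .$$

**b) Few rounds suffice.** Take any schedule with total budgets $(E,G)$. By (V2), we can divide it into $n$ consecutive blocks, each of total budget at most $\Delta=B/n$.

Consider one block, with forward budget $e$ and feedback budget $f$. Follow an optimal code. Let $\omega$ be its state before the block, and let $\omega'$ attain the minimum in Theorem 2 after the block. Evaluate $\alpha$ and $\beta$ at $(\omega,\omega')$. By part a), the block lowers the pairing by at most $e\alpha+f\beta+3\Delta^2$. One forward slot followed by one feedback slot can lower it by at least
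$$e\alpha-e^2+f(\beta-3e)-f^2\ge e\alpha+f\beta-2\Delta^2 .$$
Replacing the block by one round thus raises the optimal MMSE by at most $5\Delta^2$. Replacing the blocks one at a time gives $m_n\le m_\infty+5B^2/n$.

**c) Rounding the profile.** Let $n\le N$ and $\delta=4B(B+n)\sqrt{n/N}$. Take an optimal solution $(a,U,W)$ of Theorem 1, with $a\ge0$, for blocklength $n$ and budgets $((E-\delta)_+,(G-\delta)_+)$. Put $S=|a|^2$. By (V1),
$$1/(1+S)\le m_n(E,G)+2\delta .$$
We show that $S_N^{\rm u}(E,G)\ge S$. We may assume $S>0$, which implies $E>\delta$.

Round the numbers $(N-n)a_t^2/S$ up or down to integers with sum $N-n$, and add one to each. This gives positive integers $N_t$ with sum $N$ and $\sum_t|N_t-Na_t^2/S|\le3n$. Put $b_t=\sqrt{N_tS/N}$. Then $|b|=|a|$, and
$$|b-a|^2\le\sum_t|b_t^2-a_t^2|\le3nB/N .$$
Both $\sum U_t$ and $\sum W_t$ have norm at most $B+n$. Replacing $a$ by $b$ therefore raises each energy by at most $(B+n)\,|b-a|\,|b+a|\le\delta$. If $G\le\delta$, then every $W_t$ is zero and the feedback energy remains zero. So $(b,U,W)$ is feasible for budgets $(E,G)$.

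**d) Subdividing the slots.** Divide $\{1,\dots,N\}$ into consecutive blocks of sizes $N_t$. Let $\Psi:\mathbb R^n\to\mathbb R^N$ be the isometry that sends the $t$-th basis vector to the normalized indicator of block $t$. Then $\Psi b$ is the uniform profile with total SNR $S$.

Let $\Pi_t$ project onto the zero-sum vectors supported on block $t$, and put
$$D_t=\Psi U_t\Psi^{\mathsf T}+\Pi_t,\qquad Z_t=\sum_{j<t}\big(D_j+\Psi W_j\Psi^{\mathsf T}\big).$$
Then $Z_t+D_t$ dominates the identity on the first $t$ blocks, and $Z_t$ is supported on the first $t-1$ blocks.

For $t<n$, use $\Psi W_t\Psi^{\mathsf T}$ as the feedback matrix at the last index of block $t$. Set all other feedback matrices to zero. For an index $i$ in block $t$, let $D_t^{(i)}$ be the Schur complement of $D_t$ onto the first $i$ coordinates. These matrices are positive semidefinite and increase to $D_t$. Use the first of them, followed by their successive differences, as the forward matrices in block $t$.

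The partial sum in (P2) at index $i$ is then $Z_t+D_t^{(i)}$. This is a Schur complement of $Z_t+D_t$, so it dominates $I_i$. The forward trace has increased by $\sum_t\operatorname{tr}\Pi_t=N-n$, and the feedback trace is unchanged. Hence (P2) is feasible at blocklength $N$ with the uniform profile.

**e) Conclusion.** We have shown that
$$\frac1{1+S_N^{\rm u}}\le m_\infty+\frac{5B^2}n+8B(B+n)\sqrt{\frac nN}.$$
Taking $n=\lceil N^{1/5}\rceil$ gives the second upper bound in (4). The lower bounds follow from $S_N^{\rm u}\le S_N\le S_\infty$.

For fixed $a$, (P2) is jointly convex in $(U,W,E,G)$. So $S_N^{\rm u}$ is quasi-concave in $(E,G)$, and so is its pointwise limit $S_\infty$. ∎

## Appendix D. Proofs of Lemma 1 and Theorem 4

**a) A variational formula.** For $\kappa\ge0$,
$$(1+\kappa)M_\omega(\kappa)=\min_{u\in\mathcal A,\ b\in\mathcal B}\big\{|\theta-b|^2+\kappa|u-b|^2\big\}. \tag{15}$$
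To verify this, put $R=(I+J_B)^{-1}$. The choice $u=Pb$ is optimal and leaves the objective $m+|\hat\theta-b|^2+\kappa\, b^{\mathsf T}Rb$. Its minimizer is
$$b_\kappa=(I+\kappa R)^{-1}\hat\theta=(I+J_B)\big((1+\kappa)I+J_B\big)^{-1}\hat\theta .$$
The minimum is
$$\int\Big(\frac1{1+s}+\frac{\kappa s}{(1+s)(1+\kappa+s)}\Big)p(ds)=(1+\kappa)M_\omega(\kappa).$$

**b) Proof of Lemma 1.** Let $r=\lceil\log_9(1/\delta)\rceil$. Form nodes $c_1,\dots,c_d$ by repeating each of the numbers $2^j$, $0\le j\le\lceil\log_2(1+B)\rceil$, exactly $r$ times. Define
$$Z(x)=\prod_{i=1}^d\frac{x-c_i}{x+c_i}.$$
Then $|Z|\le1$ on $(0,\infty)$. Each point of $[\frac12,B+\frac12]$ is within a factor of two of a node, so $|Z|\le3^{-r}$ on that interval.

Let $\mathcal R$ be the space of rational functions with denominator $\prod_i(x+c_i)$ and numerator of degree less than $d$. Set
$$\mathcal B_0=\big\{(I+J_B)\,\varphi(J_B+\tfrac12I)\,\hat\theta:\ \varphi\in\mathcal R\big\},\qquad \mathcal A_0=\mathbb R\theta+P\mathcal B_0 .$$
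Fix $\kappa\ge0$ and put $c=\kappa+\frac12$. The function $(1-Z(c)Z(x))/(x+c)$ belongs to $\mathcal R$, because either $c$ is a node or $Z(c)Z(-c)=1$. Hence
$$b=\big(I-Z(c)Z(J_B+\tfrac12I)\big)b_\kappa\in\mathcal B_0 .$$
The pair $(Pb,b)$ is admissible in (15) for $\omega_0$. Its objective exceeds the minimum for $\omega$ by
$$(b-b_\kappa)^{\mathsf T}(I+\kappa R)(b-b_\kappa)\le9^{-r}\,\hat\theta^{\mathsf T}(I+\kappa R)^{-1}\hat\theta\le\delta .$$
Restricting the spaces cannot lower the minimum in (15). This proves the lemma. ∎

Restricting $\mathcal B$ lowers $J_A$, and restricting $\mathcal A$ lowers $J_B$. Compression therefore cannot increase their common trace, so every state in Algorithm 1 satisfies $\|J_B\|\le B$.

**c) Accuracy.** Define the *value* of a list entry as the least MMSE attainable from it with the remaining slots and budgets. This is a minimum of $V$ over schedules, so it obeys (3) at equal remaining budgets. The initial entry has value $m_T$.

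Take an entry and an optimal next transmission $h$. Scale $h$ down to energy $c=\delta\lfloor|h|^2/\delta\rfloor$, then round its coordinates toward zero in $\zeta\mathbb Z$. Each of these two steps changes $hh^{\mathsf T}$ by at most $\delta$ in norm, and the remaining budget is no smaller. By Theorem 2 and the bound preceding (10), the value rises by at most $2\delta$.

Compression adds at most $\delta$. Since $-1\le dM_\omega/d\kappa\le0$, two such functions that are within $\delta$ on the grid are within $2\delta$ on $[0,B]$. So pruning adds at most $2\delta$.

The best value in the list thus rises by at most $5\delta$ per slot, and the final MMSE is at most $m_T+10T\delta=m_T+\varepsilon$. Each entry is produced by an actual linear code within the budgets. Its terminals retain only bases of $\mathcal A_0$ and $\mathcal B_0$ between slots, which gives the memory bound.

**d) Running time.** A compressed state has a spectral measure with at most $d+1$ atoms, all in $[0,B]$. Two such measures whose locations agree to within $\delta/2$ and whose weights agree to within $\delta/(2d+2)$ have functions $M_\omega$ within $\delta$. There are at most $(1+B/\delta)^2$ pairs of remaining budgets. Each pruned list therefore has size
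$$\big((2+B)(d+1)/\delta\big)^{O(d)} .$$
The number of extensions of an entry obeys the same bound.

A state is stored as the cross-covariance matrix of orthonormal bases of $\mathcal A$ and $\mathcal B$, with $\theta$ as the first basis vector. Extension, compression, and evaluation of $M_\omega$ use only matrix arithmetic and Gram–Schmidt in dimension $O(d)$. Greedy pruning takes time polynomial in the list length and $1+B/\delta$. Substituting $d=O(\log(2+B)\log(T/\varepsilon))$ gives the stated bound. ∎

## Appendix E. Proof of Theorem 5

By (V2), a code of blocklength $T$ with a slot of zero energy has MMSE at least $m_{T-1}$. Part (i) therefore follows from $m_T<m_{T-1}$, which we prove by induction. Formula (5) gives $m_2<m_1$. Assume that $m_T<m_{T-1}$ for some $T\ge2$. Parts a)–c) show that $m_{T+1}<m_T$.

**a) Splitting the first feedback slot.** Take an optimal code of blocklength $T$, and let $e,f>0$ be its first two energies. Let $\omega'$ attain the minimum in Theorem 2 after these two slots.

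The last transmission leading to $\omega'$ is a forward one. It has positive energy, since otherwise a schedule with an idle slot would attain $m_T$. Also $\hat\theta'\ne0$, since otherwise the pairing would be $1/(1+e)\ge m_1>m_T$. Put
$$\xi=\big((1+e+f)I+J_B'\big)^{-1}\hat\theta',\qquad q=|\xi|^2>0 .$$

For $0\le\gamma\le f$, let $\omega(\gamma)$ be the state after the first two slots with feedback energy $\gamma$ in place of $f$. Its operator $J_B$ is the scalar $s=e+\gamma$. Let $\omega'(\gamma)$ be $\omega'$ followed by a feedback transmission of energy $f-\gamma$ in the direction of $\xi$. Then
$$\big((1+s)I+J_B'(\gamma)\big)\xi=\hat\theta'. \tag{16}$$
So $X_B=\hat\theta\otimes\xi$ for every $\gamma$, and by (9) the pairing is always $m_T$.

Let $\alpha(\gamma)=\|X_A\|^2$ for this pair of states, and put $\lambda=\min\{\alpha(0),\alpha(f)\}$.

**b) We have $\alpha(\gamma)>\lambda$ for $0<\gamma<f$.** By (8), $X_A=P\eta\otimes P'\eta'+P\hat\theta\otimes P'\xi$. Hence $\alpha(\gamma)$ is the larger eigenvalue of $\Gamma\Gamma'$, where $\Gamma$ and $\Gamma'$ are the Gram matrices of $(P\eta,P\hat\theta)$ and $(P'\eta',P'\xi)$.

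Since $(I-P)\eta=-(I-P)\hat\theta$,
$$\Gamma=D-\frac{|\hat\theta|^2}{1+s}\begin{pmatrix}1\\-1\end{pmatrix}\begin{pmatrix}1&-1\end{pmatrix},\qquad D=\operatorname{diag}(m,|\hat\theta|^2).$$

To compute $\Gamma'$, put $R=(I+J_B'(\gamma))^{-1}$ and $r=\xi^{\mathsf T}R\xi$. The Sherman–Morrison formula gives $q/r=\tau-s$ for a constant $\tau>e+f$. By (16), $R\hat\theta'=\xi+sR\xi$. Therefore
$$\hat\theta'^{\mathsf T}R\xi=\tau r,\qquad \hat\theta'^{\mathsf T}R\hat\theta'=\hat\theta'^{\mathsf T}\xi-\tau q+\tau^2r,$$
and
$$\Gamma'=D'-\frac q{\tau-s}\begin{pmatrix}\tau\\-1\end{pmatrix}\begin{pmatrix}\tau&-1\end{pmatrix},\qquad D'=\operatorname{diag}\big(m'-\hat\theta'^{\mathsf T}\xi+\tau q,\ q\big).$$
The matrices $D$ and $D'$ are positive definite and do not depend on $\gamma$. Write $DD'=\operatorname{diag}(\lambda_1,\beta)$, where $\beta=\|X_B\|^2$.

The projection $Q$ is a strict contraction on $\mathcal A$, so (8) gives $\beta<\alpha(\gamma)$ for all $\gamma\in[0,f]$. Since $\Gamma\preceq D$ and $\Gamma'\preceq D'$, the ordered eigenvalues of $\Gamma\Gamma'$ are at most those of $DD'$. It follows that $\lambda_1>\beta$, and that the smaller eigenvalue of $\Gamma\Gamma'$ is at most $\beta$.

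Moreover, $D'^{1/2}\Gamma D'^{1/2}=\operatorname{diag}(\lambda_1,\beta)-uu^{\mathsf T}$ for a vector $u$ with nonzero first entry. Its largest eigenvalue is less than $\lambda_1$ and is at least $\alpha(\gamma)$. In particular,
$$\beta<\lambda<\lambda_1 .$$

Now consider
$$\chi(s)=(1+s)(\tau-s)\det(\lambda I-\Gamma\Gamma').$$
Both perturbations have rank one, so the determinant is affine in each of $1/(1+s)$ and $1/(\tau-s)$. Thus $\chi$ is a quadratic polynomial with leading coefficient $(\lambda_1-\lambda)(\lambda-\beta)>0$.

At $s=e$ and $s=e+f$, the number $\lambda$ lies between the two eigenvalues of $\Gamma\Gamma'$, so $\chi\le0$. By strict convexity, $\chi<0$ between these points. This gives $\alpha(\gamma)>\lambda$.

**c) Inserting a round.** Fix $\gamma=f/2$ and a small $\epsilon>0$. There are two cases.

- If $\lambda=\alpha(0)$, place the whole first feedback slot on the primed side, and remove energy $\epsilon$ from the first forward transmission on the unprimed side.
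- If $\lambda=\alpha(f)$, place the whole first feedback slot on the unprimed side, and remove energy $\epsilon$ from the last transmission leading to $\omega'$.

In either case, (10) shows that the pairing is at most $m_T+\epsilon\lambda+\epsilon^2$.

By Lemma 2, we can move half of the feedback energy to the other side without increasing the pairing. The minimizer in that lemma is unique, and hence continuous in the data. So as $\epsilon\to0$, the value of $\|X_A\|^2$ for the resulting pair tends to $\alpha(\gamma)$.

Add the best forward transmission of energy $\epsilon$ on the unprimed side. By (10), the pairing is now at most
$$m_T-\epsilon\big(\alpha(\gamma)-\lambda\big)+o(\epsilon),$$
which is less than $m_T$ for small $\epsilon$. By Theorem 2, this bounds the MMSE of a code with $T+1$ forward uses and the same total energies. The induction is complete, and (i) follows.

**d) Form of the transmissions and number of atoms.** Fix an optimal code and one of its slots. Let $\omega'$ attain the minimum in Theorem 2 just after that slot. The transmission in the slot must minimize the pairing with $\omega'$ among transmissions of the same energy. For a feedback slot we have $\hat\theta\ne0$ by (i). We also have $\hat\theta'\ne0$, since otherwise the pairing would be at least $m_{T-1}$. Lemma 2 therefore applies to every slot and gives (ii).

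We next show that $p$ has exactly $t$ atoms, all positive, after forward use $t$, and exactly $t+1$ atoms after feedback use $t$.

Suppose that $\theta$ is cyclic for $J_A$ before forward use $t$, as it is for $t=1$. By Lemma 2 it remains cyclic after that use, and $J_A\succ0$. Since $\dim\mathcal A=t$, there are $t$ positive atoms. Since also $\dim\mathcal B=t$, the vector $\hat\theta$ is cyclic for $J_B$, and $J_B\succ0$.

By Lemma 2, $\hat\theta$ remains cyclic after feedback use $t$, so $p$ still has $t$ positive atoms. Its mass at zero is
$$1-\hat\theta^{\mathsf T}(I+J_B^{-1})\hat\theta .$$
This was zero before the feedback. It strictly increases, because (11) gives $v_t^{\mathsf T}J_B^{-1}\hat\theta\ne0$. Thus $p$ has $t+1=\dim\mathcal A$ atoms, and $\theta$ is again cyclic.

**e) Memory.** Let $\omega$ be the state after forward use $t$, and let $\sigma$ be the rest of the code's schedule. Suppose that the receiver needs only $\mathcal B_0\subseteq\mathcal B$, and put $\omega_0=(\theta,\mathcal A,\mathcal B_0)$. Then $V(\omega_0,\sigma)\le m_T$. The operator $J_A^0$ of $\omega_0$ satisfies $J_A^0\preceq J_A$ and has rank at most $\dim\mathcal B_0$.

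Let $\omega'$ attain the minimum in Theorem 2 for $(\omega_0,\sigma)$, and compute $X_A$ for the pair $(\omega,\omega')$. Using $X_A$ as a trial matrix in (12) gives
$$m_T\ge[\omega_0,\omega']\ge[\omega,\omega']+\operatorname{tr}\big(X_A^{\mathsf T}(J_A-J_A^0)X_A\big)\ge m_T .$$
Hence $[\omega,\omega']=m_T$ and $J_A^0X_A=J_AX_A$. Since $J_A\succ0$, we obtain
$$\dim\mathcal B_0\ge\operatorname{rank}X_A .$$

The pairing is symmetric. By Theorem 2, $\omega'$ can therefore be continued to a code with MMSE $m_T$ for the reversed schedule, which is also a schedule for (P1). So $\omega'$ is the state of an optimal code after $T-t$ complete rounds. By part d), $p'$ has $T-t+1$ atoms.

As in (14), the nonzero part of $X_A$ is a $t\times(T-t+1)$ Cauchy matrix on distinct nodes, with positive row and column scalings. Its rank is $\min\{t,T-t+1\}$. This matches the general upper bound and proves the claim for the receiver.

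For the transmitter, cut after feedback use $t$ and restrict $\mathcal A$ to a subspace $\mathcal A_0\ni\theta$ that suffices for the rest of the code. This leaves $m$ and $\hat\theta$ unchanged. It replaces $J_B\succ0$ by an operator $J_B^0\preceq J_B$ of rank at most $\dim\mathcal A_0$. The same argument, applied to the second form of (9), gives $\dim\mathcal A_0\ge\operatorname{rank}X_B$. By part d), $p$ and $p'$ have $t$ and $T-t$ positive atoms. Hence $\operatorname{rank}X_B=\min\{t,T-t\}$. ∎
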